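\documentclass[authoryear,11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RS}{\operatorname{RS}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{Elementary Proofs of Universality for Randomized Signatures in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A randomized signature is the solution of a controlled differential equation whose vector fields are random neural layers. Akyildirim, Gambara, Teichmann and Zhou assert that, for a bounded entire activation function, the solutions for all initial values span a dense set of continuous functions on every compact set of paths. As printed this is false, since constant activation functions are admitted, and the original argument is known to fail for the others as well. We give a short proof of the full conclusion, in every dimension and with one sample of the weights, for a dense $G_\delta$ set of activation functions. For an arbitrary non-constant bounded analytic activation function, $d$ input channels and any fixed dimension $k\geq 8d+16$, we prove the conclusion for finite sets of paths, and for all compact sets if the weights may be drawn repeatedly. The proofs use neither signatures nor Taylor expansions of the solution. We do not decide whether one sample suffices on all compact sets for every non-constant activation function.
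\end{abstract}

\begin{keyword}
Randomized Signature \sep Universal approximation \sep Controlled differential equation \sep Reservoir Computing
\end{keyword}
\end{frontmatter}

\section{Introduction}

A family of features of a path is called universal if its linear combinations approximate every continuous function on a compact set of paths. With such features, learning from time series reduces to linear regression. The signature is the standard example, and randomized signatures are a cheaper substitute, obtained by letting the path drive an untrained recurrent network.

Universality has been established for several related models: for random state-affine systems in discrete time (\cite{CGGOT}), for discrete-time randomized signatures with block-structured weights (\cite{BGW}), and for random linear controlled equations (\cite{MOWSL}). In each of these results the dimension of the network grows with the required accuracy.

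The theorem on randomized signatures in Section 2.2 of \cite{AGTZ} asserts more: one random network of fixed dimension is universal if all initial values are used. The argument given there recovers the signature from the Taylor expansion of the solution, and requires the iterated vector fields to be linearly independent. The work closest to ours is \cite{GMT}, who point out that in finite dimension this independence holds only up to a finite order, and who treat the recovery of the signature as a conjecture. By means of tree expansions they recover it up to level $m$ in dimension at least $m-1$, for networks of depth two with exponential activation. We know of no complete proof of the original assertion for any activation function.

\medskip

We avoid the algebraic obstruction by approximating the exponentials $\exp\int h\cdot dX$ instead of the signature. This leads to two results. First, we prove the asserted conclusion without change for a generic bounded entire activation function (Theorem \ref{thm:rich} and Proposition \ref{prop:generic}). Second, for every non-constant bounded analytic activation function and a fixed, moderately large dimension, we prove it on finite sets of paths, and on all compact sets when independent samples are combined (Theorem \ref{thm:all}). Both results fall short of the printed assertion. Some restriction is unavoidable (Remark \ref{rem:false}), but we do not claim that ours are the weakest possible.

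Several devices are borrowed. Storing arbitrary functions in the translates of one function goes back to \cite{Birkhoff}, and was applied to activation functions by \cite{MP}. Multiplication with four neurons appears in \cite{LTR}, and the simulation of a differential equation by a recurrent network in \cite{FN}. Universal formulae and equations of fixed size are due to \cite{Bosh}, \cite{LR} and \cite{BP}; we follow \cite{Yar} in combining a staircase with an irrational winding. The duality argument is that of \cite{Cyb}, and analyticity is used as in \cite{SW} and \cite{Amir}.

\medskip

Section \ref{sec:methods} contains the statements and their proofs, and Section \ref{sec:conclusion} describes the case that remains open.

\section{Methodology}\label{sec:methods}

We begin with the assertion and two standard lemmas. The two subsections that follow them are independent of each other.

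\subsection{Randomized Signatures}

Fix $T>0$ and $d,k\geq1$. A \emph{path} is a continuous map $X=(X^0,\dots,X^d):[0,T]\to\RR^{d+1}$ of bounded variation with $X_0=0$ and $X^0_t=t$. Throughout, $K$ is a set of paths that is compact in the total variation norm, and $M$ is an upper bound for $\sum_i\|X^i\|_{TV}$ on $K$. The activation function $\sigma:\RR\to\RR$ is bounded and real analytic, and acts on vectors coordinate by coordinate.

\begin{definition}[Randomized signature]
Given weights $\theta=(A_i,b_i)_{i=0}^d$ with $A_i\in\RR^{k\times k}$ and $b_i\in\RR^k$, and given $z\in\RR^k$, let $\RS^{\theta,z}(X)$ solve
\begin{equation}\label{eq:rs}
d\RS_t=\sum_{i=0}^d\sigma(A_i\RS_t+b_i)\,dX^i_t,\qquad \RS_0=z .
\end{equation}
We write $\cF(\theta)\subset C(K)$ for the linear span of the coordinates of the maps $X\mapsto\RS^{\theta,z}_T(X)$, $z\in\RR^k$.
\end{definition}

The vector fields are bounded and locally Lipschitz, so the solution exists, is unique and is continuous in $X$ (Chapter 3 of \cite{FV}). For every $\sigma$ with infinite radius of convergence, \cite{AGTZ} assert the following. As in their proof, $(A_0,b_0)$ is sampled along with the other weights.
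\begin{quote}
(U)\quad If $\theta$ has an absolutely continuous law, then almost surely $\cF(\theta)$ is dense in $C(K)$ for every $K$.
\end{quote}

\begin{remark}\label{rem:false}
If $\sigma\equiv c$, then $\RS_T=z+c\,(1,\dots,1)\sum_iX^i_T$, so $\dim\cF(\theta)\leq2$. Hence (U) fails as soon as $K$ has three elements.
\end{remark}

For a bounded Borel function $h:[0,T]\to\RR^d$ put
\[
\langle h,X\rangle=\sum_{i=1}^d\int_0^Th^i(t)\,dX^i_t,\qquad E_h(X)=\exp\langle h,X\rangle .
\]
By a \emph{step function} we mean a function that is constant on the open cells of some partition of $[0,T]$ into equal parts.

\begin{lemma}\label{lem:exp}
The functions $E_h$ span a dense subspace of $C(K)$ when $h$ ranges over the smooth functions, and also when $h$ ranges over the step functions.
\end{lemma}

\begin{proof}
Since $E_hE_g=E_{h+g}$ and $E_0=1$, the span is a unital algebra. For either class the numbers $\langle h,X\rangle$ determine $X$, so the Stone--Weierstrass theorem applies.
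\end{proof}

\begin{lemma}\label{lem:stab}
Let $W_0,\dots,W_d$ be locally Lipschitz vector fields on $\RR^m$. Suppose that the solution of $dY=\sum_iW_i(Y)\,dX^i$, $Y_0=y$, is bounded on $[0,T]$ uniformly in $X\in K$. Let $Y^n$ solve the same problem with continuous vector fields $W^n_i$ that converge locally uniformly to $W_i$. Then $Y^n_T\to Y_T$ uniformly on $K$.
\end{lemma}

\begin{proof}
Take a ball containing all points within distance $1$ of the trajectories $Y$. On this ball let $\Lambda$ be a Lipschitz constant of the $W_i$, and let $\eta_n=\max_i\sup|W_i^n-W_i|$. Until $|Y^n-Y|$ reaches $1$, Gronwall's inequality bounds it by $\eta_nMe^{\Lambda M}$. This tends to $0$, so for large $n$ the bound holds on all of $[0,T]$.
\end{proof}

\subsection{Generic Activation Functions}

Moving the initial value along a line shifts the arguments of the neurons at different speeds. The following condition says that such shifts can give the neurons any prescribed shapes.

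\begin{definition}[Rich function]
A continuous function $\sigma:\RR\to\RR$ is \emph{rich} if, for all distinct non-zero reals $\alpha_1,\dots,\alpha_N$ and all continuous $g_1,\dots,g_N:\RR\to[-1,1]$, there is a sequence $s_n\to\infty$ such that $\sigma(\alpha_js_n+\cdot)\to g_j$ locally uniformly for every $j$.
\end{definition}

\begin{theorem}\label{thm:rich}
If $\sigma$ is rich, then {\rm(U)} holds for all $T$, $d$ and $k$. More precisely, $\cF(\theta)$ is dense in every $C(K)$ whenever the $(d+1)k$ entries $\alpha_{ij}=(A_i)_{j1}$ of the first columns are distinct and non-zero.
\end{theorem}

\begin{proof}
Let $L$ be the closure of $\cF(\theta)$, and let $e_1$ be the first basis vector of $\RR^k$. Since $\sigma$ is bounded, $s^{-1}\RS_T^{\theta,se_1}\to e_1$ uniformly on $K$ as $s\to\infty$. Thus $L$ contains the constants.

We claim that $L$ contains $Y_T$ for every scalar equation
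\begin{equation}\label{eq:scalar}
dY=\sum_{i=0}^dw_i(Y)\,dX^i,\qquad Y_0=y,\qquad w_i:\RR\to[-1,1]\text{ smooth}.
\end{equation}
Indeed, $Z=\RS^{\theta,(s+y)e_1}-se_1$ starts at $ye_1$ and satisfies
\[
dZ^j=\sum_{i=0}^d\sigma\big(\alpha_{ij}s+(A_iZ+b_i)_j\big)\,dX^i .
\]
Define $g_{i1}$ by $g_{i1}(\alpha_{i1}x+(b_i)_1)=w_i(x)$, and put $g_{ij}=0$ for $j\geq2$. Let $s$ run through a sequence along which $\sigma(\alpha_{ij}s+\cdot)\to g_{ij}$ for all $i,j$. The limiting equation has the solution $Ye_1$, so the claim follows from Lemma \ref{lem:stab}.

Now let $h:\RR\to\RR^d$ be smooth with compact support. In \eqref{eq:scalar} take $y=0$, $w_0=1/2$ and $w_i(x)=\varepsilon h^i(2x)$ for $i\geq1$, with $\varepsilon>0$ so small that all $|w_i|\leq1/2$. Then
\[
Y_t=\frac t2+\varepsilon U_t,\qquad U_t=\sum_{i=1}^d\int_0^th^i(u+2\varepsilon U_u)\,dX^i_u .
\]
Hence $|U_t|\leq R:=M\|h\|_\infty$, and $U_T\to\langle h,X\rangle$ uniformly on $K$ as $\varepsilon\to0$.

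Choose a smooth $f$ with $|f'|\leq1/2$ that equals $c\exp$ on $[-R,R]$ for some $c>0$. The map
\[
\varphi(x)=x+\varepsilon f\Big(\frac{x-T/2}{\varepsilon}\Big)
\]
is a diffeomorphism of $\RR$ with $1/2\leq\varphi'\leq3/2$. By the chain rule, $\varphi(Y)$ also solves an equation of the form \eqref{eq:scalar}, with coefficients $(\varphi'w_i)\circ\varphi^{-1}$. Therefore
\[
\exp(U_T)=\frac{\varphi(Y_T)-Y_T}{c\,\varepsilon}\in L .
\]
Letting $\varepsilon\to0$ gives $E_h\in L$, and $L=C(K)$ by Lemma \ref{lem:exp}.
\end{proof}

It remains to see that richness is typical among the activation functions of \cite{AGTZ}. Let $\cE$ be the set of entire functions that map $\RR$ into $[-1,1]$. It is completely metrizable for locally uniform convergence on $\mathbb C$. We use the theorem of \cite{Car}: if $g$ and $\eta>0$ are continuous real functions on $\RR$, then some entire function $\psi$, real on $\RR$, satisfies $|\psi-g|<\eta$ on $\RR$.

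\begin{proposition}\label{prop:generic}
The rich functions in $\cE$ form a dense $G_\delta$ set.
\end{proposition}

\begin{proof}
A \emph{pattern} consists of disjoint compact intervals $Q_1,\dots,Q_N\subset\RR\setminus\{0\}$ with rational endpoints, together with continuous piecewise linear functions $g_1,\dots,g_N:\RR\to[-1,1]$ that have rational vertices and a common integer period $P$. There are countably many patterns. By a diagonal argument, it suffices to test richness on the $g_j$ of a pattern, with each $\alpha_j$ in the interior of $Q_j$.

List the patterns so that each occurs infinitely often. For the $m$-th entry choose $S_m\geq m$ so large that the intervals $S_mQ_j$ avoid $[-m,m]$ and all intervals used before, and put $\chi=g_j$ on $S_mQ_j$. Extend $\chi$ to a continuous function $\RR\to[-1,1]$.

To see that $\chi$ is rich, fix a pattern and $\alpha$ as above. Along a subsequence of the occurrences of this pattern, $S_m\alpha$ converges in $(\RR/P\ZZ)^N$. Take differences $s=S_m-S_{m'}$ within this subsequence, with $m'\to\infty$ and $S_{m'}/S_m\to0$. Then $s\to\infty$, $s\alpha\to0$ modulo $P$, and $s/S_m\to1$. For $x$ in a bounded set we therefore eventually have $\alpha_js+x\in S_mQ_j$, and $\chi(\alpha_js+x)=g_j(\alpha_js+x)\to g_j(x)$ uniformly.

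Adding a continuous function that vanishes at $\pm\infty$ preserves richness. Carleman's theorem with $\eta(x)=e^{-x^2}$ and $g=(1-\eta)\chi$ thus gives a rich $\psi\in\cE$. For any $\sigma\in\cE$, the functions $e^{-\delta x^2}\sigma+(1-e^{-\delta x^2})\psi$ are rich, lie in $\cE$, and tend to $\sigma$ as $\delta\downarrow0$. This proves density.

Finally, for a pattern and an integer $R\geq1$, consider the set of $\sigma\in\cE$ such that every $\alpha\in\prod_jQ_j$ admits an $s>R$ with
\[
\max_j\max_{|x|\leq R}|\sigma(\alpha_js+x)-g_j(x)|<1/R .
\]
This set is open because $\prod_jQ_j$ is compact. The rich functions in $\cE$ are the intersection of these countably many sets.
\end{proof}

\subsection{Arbitrary Activation Functions}

Familiar activation functions such as $\sin$ and $\tanh$ are not rich. For them we produce the exponentials from one quadratic system of dimension $2d+4$, whose initial value encodes $h$. We use Kronecker's theorem: if $\gamma_1,\dots,\gamma_N\in\RR$ are linearly independent over $\mathbb Q$, then $\{a\gamma:a\in\RR\}$ is dense in $(\RR/2\pi\ZZ)^N$.

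\begin{proposition}\label{prop:exist}
Let $\sigma$ be non-constant and $k\geq8d+16$. Given finitely many functions in $C(K)$ and $\varepsilon>0$, there is a $\theta$ such that all of them lie within distance $\varepsilon$ of $\cF(\theta)$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:exp} it suffices to treat finitely many $E_h$, where the $h$ are step functions on a common partition into $n$ cells of length $\Delta=T/n$, and $|h^i|\leq H$ for some $H>0$.

\emph{Step 1: a quadratic system.} Fix a transcendental number $\beta>0$ and put $\nu=2\pi/\Delta$. For $\lambda>0$ and $a\in\RR$ let
\[
r(t)=a\,\beta^{t/\Delta}\,\frac{e^{\lambda\cos\nu t}}{\int_0^\Delta e^{\lambda\cos\nu u}\,du},\qquad J(t)=\int_0^tr(u)\,du .
\]
Set $c=\cos\nu t$ and $s=\sin\nu t$. For $1\leq i\leq d$ set $u_i=\cos(\beta^{ni}J)$ and $v_i=\sin(\beta^{ni}J)$, and let $G_t=\exp\big(H\sum_{i=1}^d\int_0^tv_i\,dX^i\big)$. The $m=2d+4$ functions $c,s,r,u_i,v_i,G$ are bounded uniformly on $K$ and solve
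\begin{equation}\label{eq:quad}
\begin{aligned}
dc&=-\nu s\,dt, & ds&=\nu c\,dt, & dr&=(\Delta^{-1}\log\beta-\lambda\nu s)\,r\,dt,\\
du_i&=-\beta^{ni}rv_i\,dt,\quad & dv_i&=\beta^{ni}ru_i\,dt,\quad & dG&=\textstyle\sum_{i=1}^dHv_iG\,dX^i .
\end{aligned}
\end{equation}
The number $a$ enters only through the initial value.

As $\lambda\to\infty$, the fraction in the definition of $r$ concentrates a unit mass symmetrically around each multiple of $\Delta$. Hence
\[
J(t)\to a\,q_l\quad\text{for }l\Delta<t<(l+1)\Delta,\qquad q_l=\tfrac12+\sum_{j=1}^l\beta^j .
\]
Thus $Hv$ converges boundedly, off a finite set, to the step function $h_a$ whose $i$-th coordinate on the $l$-th cell is $H\sin(a\beta^{ni}q_l)$. Since $dX$ has no atoms, $\langle Hv,X\rangle\to\langle h_a,X\rangle$ for every path. These linear functionals have bounded norms, so the convergence is uniform on the compact set $K$. Consequently $G_T\to E_{h_a}$ in $C(K)$.

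The numbers $\beta^{ni}q_l$, for $1\leq i\leq d$ and $0\leq l<n$, are rational polynomials in $\beta$ of distinct degrees $ni+l$. They are therefore linearly independent over $\mathbb Q$. By Kronecker's theorem, for each of our finitely many $h$ we can choose $a$ with $h_a$ as close to $h$ as we wish. We then fix one large $\lambda$ that serves all these $a$. Each $E_h$ is now within $\varepsilon/2$ of $G_T$ for a suitable initial value of the single system \eqref{eq:quad}.

\emph{Step 2: four neurons for each coordinate.} The system \eqref{eq:quad} has the form
\[
dY^j=\sum_{i=0}^dp_{ij}(Y)\,\tilde p_{ij}(Y)\,dX^i,\qquad 1\leq j\leq m,
\]
with affine functions $p_{ij},\tilde p_{ij}$. Being bounded and non-constant, $\sigma$ is not affine, so $\sigma''(x_0)\neq0$ for some $x_0$. Locally uniformly in $(p,\tilde p)$,
\[
\frac{\sigma(x_0+\delta p+\delta\tilde p)-\sigma(x_0+\delta p)-\sigma(x_0+\delta\tilde p)+\sigma(x_0)}{\delta^2\sigma''(x_0)}\longrightarrow p\,\tilde p\qquad(\delta\to0).
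\]
Replace every product $p_{ij}\tilde p_{ij}$ by this quotient. Since $k\geq4m$, the new system can be written, after padding with zeros, as
\begin{equation}\label{eq:net}
dY=\sum_{i=0}^dC\,\sigma(B_iY+b_i)\,dX^i,\qquad C\in\RR^{m\times k},\quad B_i\in\RR^{k\times m},\quad b_i\in\RR^k .
\end{equation}
The matrix $C$ does not depend on $i$. It is surjective, because its rows are non-zero and have disjoint supports. Take $\theta=(B_iC,b_i)_{i=0}^d$. Then $C\RS^{\theta,z}$ solves \eqref{eq:net} with the arbitrary initial value $Cz$, and its terminal coordinates belong to $\cF(\theta)$. For small $\delta$, Lemma \ref{lem:stab}, applied to the finitely many initial values from Step 1, completes the proof.
\end{proof}

To pass from these special weights to random ones, recall that a real analytic function on $\RR^N$ which vanishes on a set of positive Lebesgue measure vanishes identically (\cite{Mit}).

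\begin{theorem}\label{thm:all}
Let $\sigma$ be bounded, real analytic and non-constant, and let $k\geq8d+16$. Let $\theta_1,\theta_2,\dots$ be independent samples of an absolutely continuous law.
\begin{enumerate}
\item[(i)] If $K$ is finite, then almost surely $\cF(\theta_1)=C(K)$.
\item[(ii)] Almost surely, $\cF(\theta_1)+\cF(\theta_2)+\cdots$ is dense in $C(K)$ for every $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first check that $\theta\mapsto\int_K\RS_T^{\theta,z}\,d\mu$ is real analytic for every $z$ and every finite signed Borel measure $\mu$ on $K$. Fix real weights $\theta_*$. The trajectories $\RS^{\theta_*,z}(X)$, $X\in K$, lie in a compact ball. For complex $\theta$ near $\theta_*$, the vector fields are holomorphic and $\Lambda$-Lipschitz on a fixed convex complex neighbourhood of this ball, and differ there from those of $\theta_*$ by at most $\eta=O(|\theta-\theta_*|)$. Start the Picard iteration for \eqref{eq:rs} at $\RS^{\theta_*,z}(X)$. Its $n$-th increment is at most $\eta\Lambda^{n-1}M^n/n!$. For $\theta$ close to $\theta_*$, the iterates therefore stay in the neighbourhood and converge uniformly in $(\theta,X)$. They are holomorphic in $\theta$ and continuous in $X$, which proves analyticity.

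(i) Let $N=|K|$. Applying Proposition \ref{prop:exist} to a basis of $C(K)$, with $\varepsilon$ small, gives a $\theta_*$ with $\cF(\theta_*)=C(K)$. Choose $N$ pairs, each consisting of an initial value and a coordinate, whose features form a basis at $\theta_*$. The determinant of their values on $K$ is analytic in $\theta$ and non-zero at $\theta_*$. It is thus non-zero almost everywhere.

(ii) Almost surely the samples are dense in the support of their law, which has positive Lebesgue measure. On this event, suppose that $\mu$ annihilates every $\cF(\theta_n)$. For each $z$, the function $\theta\mapsto\int_K\RS^{\theta,z}_T\,d\mu$ vanishes on the support by continuity, and hence everywhere by analyticity. So $\mu$ annihilates $\cF(\theta)$ for all $\theta$, and $\mu=0$ by Proposition \ref{prop:exist}. Density follows from the theorems of Hahn--Banach and Riesz.
\end{proof}

\begin{remark}
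Theorem \ref{thm:all} does not require an infinite radius of convergence. In particular it covers $\tanh$, which \cite{AGTZ} use in their experiments but which their theorem excludes. Each approximant in (ii) involves finitely many samples and initial values, so it is a linear readout of one larger system \eqref{eq:rs} with block-diagonal matrices and blocks of size $k$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The identities among iterated vector fields invalidate the original argument for (U), but they do not prevent universality in fixed dimension. For a generic activation function in $\cE$, one sample suffices even when $k=1$, and the proof needs only Gronwall's inequality, a change of variable and the Stone--Weierstrass theorem. For every non-constant bounded analytic activation function, dimension $8d+16$ suffices on finite sets of paths, and on compact sets when the weights are drawn repeatedly.

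We have neither proved nor refuted (U) for all non-constant bounded entire activation functions; $\sigma=\sin$ is a concrete open case. The proof of Theorem \ref{thm:all} shows that a given non-zero measure on $K$ almost surely fails to annihilate $\cF(\theta)$. What is missing is one null set of weights that serves all measures at once.

\end{document}
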